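\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{\textbf{String-Averaging Projected Subgradient Methods for Inconsistent Constraints: A Cubic Threshold and a Hidden Objective}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the string-averaging projected subgradient method for closed convex sets in $R^J$, at least one of them bounded, that need not intersect. A convex objective $\phi$ is to be minimized over their weighted least-squares solutions. The strings have bounded length and no immediate repetitions, and they may vary as long as every set keeps a fixed share of the total weight. Let $\alpha_k$ be the step-size, $\lambda_k$ the relaxation parameter and $\sigma_k$ the weight of the strings longer than one. We prove that the iterates approach the solution set if $\sum\alpha_k=\infty$ and $\sigma_k\lambda_k^3\ll\alpha_k\ll\lambda_k$, where $\ll$ compares sums over late intervals of indices. If $J\geq3$ and all shares are below one half, these conditions are also necessary for solving every such problem. For polyhedral sets, and for two sets, the cubic condition can be dropped when $\lambda_k\to0$. For semialgebraic sets, fixed strings and weights, and $\lambda_k\downarrow0$ with $\sum\lambda_k^3=\infty$, we determine what is computed at and below the threshold. If $\alpha_k/\lambda_k^3\to\kappa<\infty$, then the method with unnormalized subgradients of a Lipschitz objective minimizes $\kappa\phi+\Psi$, where $\Psi$ is a convex function determined by the sets, the strings and the weights.
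\end{abstract}

\textbf{Keywords and phrases}: Epi-convergence, inconsistent constraints, least-squares solution, projected subgradient minimization, string-averaging, under-relaxation, variable strings.\bigskip

\textbf{2020 Mathematics Subject Classification (MSC)}: 65K10, 90C25

\section{Introduction}

\textbf{The problem}: Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $R^J$, at least one of which is bounded. Fix positive numbers $\omega_1,\dots,\omega_m$ with sum one, and put
\begin{equation}
F(x):=\frac12\sum_{i=1}^m\omega_i\,d(x,C_i)^2,\qquad S:=\operatorname{argmin}F .
\end{equation}
The set $S$ of least-squares solutions is nonempty, compact and convex. Given a convex function $\phi:R^J\to R$, we wish to solve
\begin{equation}
\operatorname{minimize}\{\phi(x)\mid x\in S\}.\label{prob}
\end{equation}
We write $\Sigma$ for the solution set of (\ref{prob}). If the sets have a common point, then $S$ is their intersection.

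\textbf{Motivation}: Censor and Zaslavski \cite{cz14} showed that the projected subgradient method still works when the projection onto the feasible region is traded for one step of a dynamic string-averaging projection (DSAP) method \cite{ceh01,cz13}. Their theorem requires a feasible point, and constraints built from noisy measurements often have none. A string of projections then circulates among the sets. For three or more sets, the resulting cycles cannot be described as the minimizers of a function chosen independently of the sets \cite{bcc12}.

The usual remedy is to under-relax the projections, with parameters $\lambda_k\to0$. The step-sizes $\alpha_k$ must then be small compared with $\lambda_k$, or else the objective pulls the iterates away from $S$. They also cannot be too small, since the strings themselves move the iterates along $S$. We ask exactly which schedules are correct, and what the method computes when $\alpha_k$ is too small.

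\textbf{Contribution}: We allow variable strings of bounded length, without immediate repetitions, and variable weights that give $C_i$ the share $\omega_i$ in every iteration. Let $\sigma_k$ be the total weight, in iteration $k$, of the strings longer than one. There are three results.

(a) The conditions
\[
\sum_k\alpha_k=\infty,\qquad \sigma_k\lambda_k^3\ll\alpha_k\ll\lambda_k ,
\]
with $\ll$ as in Definition \ref{def:ll}, imply $d(x^k,\Sigma)\to0$. If $J\geq3$ and $\max_i\omega_i<1/2$, then every schedule that solves all problems (\ref{prob}) satisfies them (Theorem \ref{thm:main}). No monotonicity of the parameters is assumed. For $\alpha_k=(k+1)^{-a}$, $\lambda_k=(k+1)^{-b}$ and $\inf\sigma_k>0$, the exact range is
\begin{equation}
b<a<3b,\qquad a\leq1 .\label{range}
\end{equation}
Reversing or reshuffling the strings does not enlarge it.

(b) If the sets are polyhedral, or if $m=2$, then the cubic condition is not needed, provided that $\lambda_k\to0$ (Theorem \ref{thm:poly}). In particular, linear inequalities admit arbitrarily small nonsummable step-sizes.

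(c) For semialgebraic sets and fixed strings and weights there is a hidden convex objective $\Psi$ on $S$ (Theorem \ref{thm:hidden}). Suppose that $\lambda_k\downarrow0$, $\sum\lambda_k^3=\infty$ and $\alpha_k/\lambda_k^3\to\kappa<\infty$. Then the method with unnormalized subgradients of a Lipschitz $\phi$ minimizes $\kappa\phi+\Psi$. The same function $\Psi$ is minimized by every limit of under-relaxed cycles as the relaxation parameter tends to zero.

\textbf{Relation with previous works}: String-averaging without a feasible point has been studied in connection with data-compatibility \cite{czz} and with superiorization \cite{bc26}. The following works are closer to our question.

\textbf{Helou Neto and De Pierro:} In \cite{hdp11} they obtain a simultaneous projection method that minimizes over the weighted least-squares solutions. This corresponds to $\sigma_k=0$. Incremental methods for bilevel problems, such as \cite{ay19,hs17}, allow nonsmooth inner functions and bound the error of a sweep by a multiple of $\lambda_k^2$. That bound leads to $a<2b$ in place of $a<3b$ in (\ref{range}).

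\textbf{Mishchenko, Khaled and Richt\'arik:} In their analysis of random reshuffling \cite{mkr20}, the inner iterates of a sweep are compared with a minimizer shifted by partial sums of gradients, and the error is cubic in the step. We borrow this device. For a single string, our estimate (\ref{fejer}) is essentially theirs, and the sufficiency part of (a) follows from (\ref{fejer}) by arguments of a familiar kind. The main new points are the necessity part of (a) and the results (b) and (c).

\textbf{De Pierro's conjecture:} For hyperplanes, under-relaxed cycles tend to a least-squares solution \cite{ceg83}. De Pierro \cite{dp01} conjectured the same for convex sets. This holds under additional assumptions \cite{bcc14}, but Cominetti, Roshchina and Williamson \cite{crw19} found three sets in $R^3$ whose cycles oscillate along a segment of least-squares solutions. Our example also produces motion along a segment. Here the motion has a fixed direction, and its speed is bounded below for all admissible strings at once. For smooth losses, implicit objectives created by sweeping through the data are discussed in \cite{ben23,sdbd21}. The functions in (c) need not be twice differentiable.

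\textbf{Paper layout}: Section \ref{sec:op} treats the relaxed string-averaging operator and Section \ref{sec:alg} the algorithm. Results (a), (b) and (c) are proved in Sections \ref{sec:main}, \ref{sec:poly} and \ref{sec:hidden}, respectively.

\section{The relaxed string-averaging operator with variable strings and weights}\label{sec:op}

Let $P_i$ be the projection onto $C_i$, and put
\[
f_i:=\tfrac12d(\cdot,C_i)^2,\qquad r_i:=I-P_i=\nabla f_i,\qquad P_{i,\lambda}:=I-\lambda r_i\quad(0<\lambda\leq1).
\]
Fix an integer $q\geq1$. A \textit{string} is a vector $t=(t_1,\dots,t_{\ell(t)})$ with entries in $\{1,\dots,m\}$ such that $1\leq\ell(t)\leq q$ and consecutive entries are different.

\begin{definition}
Let $\Omega$ be a finite set of strings and let $w:\Omega\to(0,1]$ have sum one. The pair $(\Omega,w)$ is \texttt{balanced} if
\begin{equation}
\sum_{t\in\Omega}w(t)\,\#\{j\mid t_j=i\}=\rho\,\omega_i\quad\text{for all }i,\label{bal}
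\end{equation}
where $\rho:=\sum_tw(t)\ell(t)\geq1$. For such a pair we define
\[
T_{\Omega,w,\lambda}:=\sum_{t\in\Omega}w(t)P_{t_{\ell(t)},\lambda}\cdots P_{t_1,\lambda},\qquad\sigma(\Omega,w):=\sum_{\ell(t)\geq2}w(t).
\]
\end{definition}

For example, if $\omega_i=1/m$, then any partition of the indices into equally weighted strings is balanced. The operator $T_{\Omega,w,\lambda}$ is nonexpansive, and for $\lambda=1$ it is the DSAP operator of \cite{cz13}.

A convex function $h$ with $1$-Lipschitz gradient, such as $f_i$, satisfies
\begin{equation}
h(z)\geq h(x)+\langle\nabla h(x),z-x\rangle+\tfrac12\|\nabla h(z)-\nabla h(x)\|^2\label{coco}
\end{equation}
for all $x,z$; see \cite[Theorem 2.1.5]{nes}. Write $F_*:=\min F$.

\begin{lemma}\label{lem:res}
Each $r_i$ has a constant value $v_i$ on $S$, and $\sum_i\omega_iv_i=0$. Fix $\bar z\in S$ and put
\[
D_i(x):=f_i(x)-f_i(\bar z)-\langle v_i,x-\bar z\rangle .
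\]
Then $D_i$ is convex and nonnegative, it vanishes on $S$, and $\sum_i\omega_iD_i=F-F_*$. Moreover, $\|\nabla D_i\|^2\leq2D_i$, the function $\sqrt{2D_i}$ is $1$-Lipschitz, and $\langle v_i,\cdot\rangle$ is constant on $S$.
\end{lemma}

\begin{proof}
Apply (\ref{coco}) to each $f_i$ at two points of $S$ and add with the weights $\omega_i$. Since $\nabla F=0$ on $S$, the two values of $r_i$ coincide and $\sum_i\omega_iv_i=0$. Hence $\sum_i\omega_iD_i=F-F_*$. Inequality (\ref{coco}) also gives $D_i\geq\frac12\|\nabla D_i\|^2$, so $D_i$ is nonnegative and vanishes on $S$. Next,
\[
2D_i(y)\leq2D_i(x)+2\|\nabla D_i(x)\|\,\|y-x\|+\|y-x\|^2\leq\big(\sqrt{2D_i(x)}+\|y-x\|\big)^2 .
\]
The last assertion holds because $D_i=0$ and $f_i=\frac12\|v_i\|^2$ on $S$.
\end{proof}

For a balanced pair define the \textit{offsets} $u_{t,j}:=-(v_{t_1}+\dots+v_{t_{j-1}})$, with $u_{t,1}=0$, and the convex function
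\begin{equation}
G_\lambda(x):=\sum_{t\in\Omega}w(t)\sum_{j=1}^{\ell(t)}D_{t_j}(x+\lambda u_{t,j}).\label{G}
\end{equation}
By (\ref{bal}) and Lemma \ref{lem:res}, $G_\lambda$ differs by a constant from a weighted least-squares function of the translated sets $C_{t_j}-\lambda u_{t,j}$. Put $K:=q^3\max_i\|v_i\|^2$ and $\sigma:=\sigma(\Omega,w)$. Since $\sum_tw(t)\sum_j\|u_{t,j}\|^2\leq K\sigma$, the Lipschitz property of $\sqrt{2D_i}$ yields
\begin{equation}
G_\lambda\leq\tfrac12K\sigma\lambda^2\ \text{ on }S,\qquad G_\lambda\geq\tfrac12(F-F_*)-\tfrac12K\sigma\lambda^2\ \text{ on }R^J.\label{Gb}
\end{equation}
The next theorem says that string-averaging acts like a descent method for $G_\lambda$.

\begin{theorem}\label{thm:key}
Let $(\Omega,w)$ be balanced, $0<\lambda\leq1$ and $T=T_{\Omega,w,\lambda}$. For all $x,z\in R^J$,
\begin{equation}
\|Tx-z\|^2\leq\|x-z\|^2-\frac{\lambda(2-\lambda)}{(1+q\lambda)^2}\,G_\lambda(x)+\lambda(2+4\lambda)G_\lambda(z).\label{key}
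\end{equation}
In particular, for $z\in S$,
\begin{equation}
\|Tx-z\|^2\leq\|x-z\|^2-\frac{\lambda\,(F(x)-F_*)}{2(1+q)^2}+4K\sigma\lambda^3.\label{fejer}
\end{equation}
\end{theorem}

\begin{proof}
Fix $t\in\Omega$. Let $y_0:=x$ and $y_j:=P_{t_j,\lambda}y_{j-1}$, and put
\[
x_j:=y_j-\lambda u_{t,j+1},\qquad h_j:=D_{t_j}(\cdot+\lambda u_{t,j}).
\]
Then $x_0=x$ and $x_j=x_{j-1}-\lambda\nabla h_j(x_{j-1})$. With $a=\nabla h_j(x_{j-1})$ and $b=\nabla h_j(z)$, inequality (\ref{coco}) gives
\[
\|x_j-z\|^2\leq\|x_{j-1}-z\|^2-2\lambda\big(h_j(x_{j-1})-h_j(z)\big)-\lambda\|a-b\|^2+\lambda^2\|a\|^2 .
\]
Because $\lambda\leq1$, the sum of the last two terms is at most
\[
2\lambda^2\langle a,b\rangle\leq4\lambda^2\sqrt{h_j(x_{j-1})h_j(z)}\leq\lambda^2\big(h_j(x_{j-1})+4h_j(z)\big).
\]
Summing over $j$ we get
\begin{equation}
\|x_{\ell(t)}-z\|^2\leq\|x-z\|^2-\lambda(2-\lambda)\sum_jh_j(x_{j-1})+\lambda(2+4\lambda)\sum_jh_j(z).\label{onestring}
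\end{equation}
Let $p_j:=\sqrt{2h_j(x_{j-1})}$ and $p:=(p_j)_j$. We have $\|x_{j-1}-x\|\leq\lambda\sum_{l<j}p_l\leq\lambda\sqrt q\,\|p\|$. Therefore $\sqrt{2h_j(x)}\leq p_j+\lambda\sqrt q\,\|p\|$, and so
\[
\sum_jh_j(x)\leq(1+q\lambda)^2\sum_jh_j(x_{j-1}).
\]
By (\ref{bal}), $\sum_tw(t)u_{t,\ell(t)+1}=-\rho\sum_i\omega_iv_i=0$. Thus $Tx$ is the $w$-average of the points $x_{\ell(t)}$. Averaging (\ref{onestring}) and using the convexity of $\|\cdot\|^2$ proves (\ref{key}). Inequality (\ref{fejer}) follows from (\ref{key}) and (\ref{Gb}).
\end{proof}

\section{The relaxed string-averaging projected subgradient method}\label{sec:alg}

A \textit{schedule} consists of numbers $\alpha_k\in[0,1]$ and $\lambda_k\in(0,1]$ and balanced pairs $(\Omega_k,w_k)$, for $k\geq0$. We abbreviate
\[
T_k:=T_{\Omega_k,w_k,\lambda_k},\qquad\sigma_k:=\sigma(\Omega_k,w_k),\qquad\beta_k:=\sigma_k\lambda_k^3 .
\]

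\begin{algorithm}\label{alg}
\textbf{The relaxed string-averaging projected subgradient method}

\textbf{(0) Initialization}: Take a schedule and any $x^0\in R^J$.

\textbf{(1) Iterative step}:

\textbf{(1.1)} If $0\in\partial\phi(x^k)$, put $g^k:=0$. Otherwise take $s^k\in\partial\phi(x^k)$ and put $g^k:=s^k/\|s^k\|$.

\textbf{(1.2)} Compute $y^k:=x^k-\alpha_kg^k$ and $x^{k+1}:=T_ky^k$.
\end{algorithm}

For $\lambda_k=1$ this is the iteration of \cite{cz14}. In the \textit{unnormalized version}, $\phi$ is assumed to be $1$-Lipschitz and $s^k/\|s^k\|$ is replaced by $s^k$. In both versions $\|g^k\|\leq1$, and our results apply to both unless stated otherwise. A schedule \textit{solves} a problem (\ref{prob}) if $d(x^k,\Sigma)\to0$ for every sequence that the algorithm can generate.

\begin{definition}\label{def:ll}
For nonnegative sequences we write $a_k\ll b_k$ if for every $\delta>0$ there is an $N$ such that
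\[
\sum_{j=k}^na_j\leq\delta\Big(1+\sum_{j=k}^nb_j\Big)\quad\text{whenever }n\geq k\geq N .
\]
\end{definition}

This holds if $a_k=o(b_k)$ or if $\sum a_k<\infty$. The relation is transitive, and it is preserved under sums and constant multiples on the left. If $a_k\ll b_k$ and $b_k$ is bounded, then $a_k\to0$. If $a_k\ll b_k$ and $\sum a_k=\infty$, then $\sum b_k=\infty$.

We first show that the iterates approach the least-squares solutions.

\begin{theorem}\label{thm:feas}
If $\sum\lambda_k=\infty$, $\alpha_k\ll\lambda_k$ and $\beta_k\ll\lambda_k$, then every sequence generated by Algorithm \ref{alg} satisfies $d(x^k,S)\to0$. In particular, it is bounded.
\end{theorem}

The proof rests on an elementary lemma that will be used several times.

\begin{lemma}\label{lem:scalar}
Let $V_k,b_k,e_k\geq0$, with $\sum b_k=\infty$ and $e_k\ll b_k$, and let $\varepsilon,\gamma>0$. Suppose that, for all large $k$,
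\[
V_k\geq\varepsilon\ \Rightarrow\ V_{k+1}\leq V_k-\gamma b_k+e_k,\qquad V_k<\varepsilon\ \Rightarrow\ V_{k+1}\leq2\varepsilon .
\]
Then $\limsup V_k\leq2\varepsilon$.
\end{lemma}

\begin{proof}
Let $0<\delta<\gamma$. If $k$ is large and $V_j\geq\varepsilon$ for $k\leq j\leq n$, then
\[
V_{n+1}\leq V_k+\delta-(\gamma-\delta)\sum_{j=k}^nb_j .
\]
Hence $V_k<\varepsilon$ for infinitely many $k$. Every late run of indices with $V_j\geq\varepsilon$ therefore starts at a value of at most $2\varepsilon$, and stays at most $2\varepsilon+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feas}]
Fix $\varepsilon>0$ and let $V_k:=d(x^k,S)$. By compactness, $F-F_*$ has a positive minimum on $\{y\mid d(y,S)=\varepsilon/2\}$. By convexity there is thus a $\gamma>0$ such that
\[
\frac{F(y)-F_*}{2(1+q)^2}\geq2\gamma\,d(y,S)\quad\text{whenever }d(y,S)\geq\varepsilon/2 .
\]
Note that $\alpha_k\to0$ and $\beta_k\to0$. If $k$ is large and $V_k\geq\varepsilon$, then $d:=d(y^k,S)\geq\varepsilon/2$, and (\ref{fejer}) gives $V_{k+1}^2\leq d^2-2\gamma\lambda_kd+4K\beta_k$. Since $\sqrt{d^2+s}\leq d+s/(2d)$ for $s\geq-d^2$, and $d\leq V_k+\alpha_k$, we obtain
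\[
V_{k+1}\leq V_k-\gamma\lambda_k+\alpha_k+4K\beta_k/\varepsilon .
\]
If $k$ is large and $V_k<\varepsilon$, then (\ref{fejer}) gives $V_{k+1}\leq\varepsilon+\alpha_k+2\sqrt{K\beta_k}\leq2\varepsilon$. Lemma \ref{lem:scalar} completes the proof.
\end{proof}

\section{Main result: the exact condition on the schedule}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider the conditions
\begin{equation}
\text{\rm(A)}\ \sum_{k}\alpha_k=\infty,\qquad\text{\rm(B)}\ \alpha_k\ll\lambda_k,\qquad\text{\rm(C)}\ \sigma_k\lambda_k^3\ll\alpha_k .
\end{equation}

(i) A schedule that satisfies {\rm(A)}, {\rm(B)} and {\rm(C)} solves every problem (\ref{prob}).

(ii) A schedule that solves every problem (\ref{prob}) in which the sets are boxes satisfies {\rm(A)} and {\rm(B)}.

(iii) Let $J\geq3$ and $\max_i\omega_i<1/2$. A schedule that solves every problem (\ref{prob}) with compact semialgebraic sets and $\phi(x)=\|x\|$ satisfies {\rm(C)}.
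\end{theorem}

We need two lemmas. The first one is stated with enough freedom to serve also in Section \ref{sec:poly}.

\begin{lemma}\label{lem:opt}
Let $\{x^k\}$ be generated by Algorithm \ref{alg}, with $\sum\alpha_k=\infty$, $\alpha_k\to0$ and $d(x^k,S)\to0$. Let $\hat x^k-x^k\to0$ and $e_k\ll\alpha_k$. Suppose that for every $\eta>0$ there is a compact convex set $Z$, within Hausdorff distance $\eta$ of $\Sigma$, such that for all large $k$,
\begin{equation}
\|\hat x^{k+1}-z\|^2\leq\|\hat x^k-\alpha_kg^k-z\|^2+e_k\quad\text{for all }z\in Z.\label{hyp}
\end{equation}
Then $d(x^k,\Sigma)\to0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and consider the indices $k$ with $d(x^k,\Sigma)\geq\varepsilon$. The cluster points of these $x^k$ lie in a compact subset of $S\setminus\Sigma$. Hence $\phi(x^k)-\min_S\phi$ is bounded below by a positive constant for all large such $k$. The subgradients of $\phi$ are bounded on bounded sets. So the subgradient inequality gives a $\gamma>0$ such that, for all large such $k$,
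\[
\langle g^k,x^k-z\rangle\geq\gamma\quad\text{for all }z\in\Sigma .
\]
Take $Z$ for $\eta=\min\{\varepsilon,\gamma/2\}$ and put $V_k:=d(\hat x^k,Z)^2$. If $k$ is large and $V_k\geq9\varepsilon^2$, then $d(x^k,\Sigma)\geq\varepsilon$, and $\langle g^k,\hat x^k-z\rangle\geq\gamma/4$ for all $z\in Z$. Using (\ref{hyp}) with the point of $Z$ nearest to $\hat x^k$, we get
\[
V_{k+1}\leq V_k-\tfrac12\gamma\alpha_k+\alpha_k^2+e_k .
\]
If $k$ is large and $V_k<9\varepsilon^2$, then $V_{k+1}\leq(3\varepsilon+\alpha_k)^2+e_k\leq18\varepsilon^2$. By Lemma \ref{lem:scalar}, $\limsup d(x^k,\Sigma)\leq(\sqrt{18}+1)\varepsilon$.
\end{proof}

The second lemma constructs sets on which every string longer than one causes a drift in the same direction. We write points of $R^3$ as $y=(p,\xi)$, with $p\in R^2$, and denote the last coordinate by $\xi(y)$.

\begin{lemma}\label{lem:drift}
Let $\max_i\omega_i<1/2$. There are compact convex semialgebraic sets $C_1,\dots,C_m\subset R^3$ with $0\in S$, and constants $c,\delta_0>0$, such that
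\begin{equation}
\xi(T_{\Omega,w,\lambda}\,y)\geq\xi(y)+c\,\sigma(\Omega,w)\lambda^3\label{drift}
\end{equation}
for all balanced pairs $(\Omega,w)$, all $\lambda\in(0,1]$ and all $y$ with $\|y\|\leq\delta_0$.
\end{lemma}

\begin{proof}
\textit{Step 1: the sets.} The hypothesis implies $m\geq3$. So we can choose pairwise linearly independent vectors $\nu_1,\dots,\nu_m\in R^2$ with $\sum_i\omega_i\nu_i=0$; a generic choice of the first $m-1$ will do. Let $a_i(y)$ and $b_i(y)$ be the coordinates of $p$ in an orthonormal basis whose first vector is $\nu_i/\|\nu_i\|$. For $h>0$ consider the translated second-order cones
\[
Q_i:=\big\{y\ \big|\ \xi+h\geq0,\ \ a_i+\|\nu_i\|\leq0,\ \ b_i^2\leq-2(\xi+h)(a_i+\|\nu_i\|)\big\}.
\]
If $i\neq j$, $\lambda\in(0,1]$ and $(-\lambda\nu_i,0)\in Q_j$, then $\lambda\geq\|\nu_j\|/\|\nu_i\|$ and $\lambda^2b_j(\nu_i,0)^2\leq2h\|\nu_i\|$. Since $b_j(\nu_i,0)\neq0$, we can fix $h$ so small that
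\begin{equation}
(-\lambda\nu_i,0)\notin Q_j\quad\text{for all }i\neq j\text{ and }\lambda\in(0,1].\label{miss}
\end{equation}
Let $C_i$ be the intersection of $Q_i$ with a large closed ball. We take the ball to contain all points, and their projections onto the cones, that occur along strings of relaxed projections onto the cones started in the unit ball. At those points the projections onto $C_i$ and $Q_i$ agree. We take $\delta_0\leq1$, and may therefore regard $P_i$ as the projection onto $Q_i$ from now on.

We have $P_i0=(-\nu_i,0)$, because this point belongs to $Q_i$ and is the projection of $0$ onto the half-space $\{a_i\leq-\|\nu_i\|\}\supset Q_i$. Hence $\nabla F(0)=0$, that is, $0\in S$.

\textit{Step 2: one projection.} The vector $(0,0,1)$ is a recession direction of $Q_i$. Consequently, the continuous function $\pi_i(y):=\xi(P_iy)-\xi(y)$ is nonnegative. Let $y\notin Q_i$ with $\xi(y)>-h$, and let $y':=P_iy$ and $\xi':=\xi(y')>-h$. Near $y'$ the set $Q_i$ is given by the smooth inequality $a_i+\|\nu_i\|+b_i^2/(2(\xi+h))\leq0$. The Lagrange conditions give a $\mu>0$ with
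\begin{equation}
a_i(y)-a_i(y')=\mu,\quad b_i(y')=\frac{(\xi'+h)\,b_i(y)}{\xi'+h+\mu},\quad\pi_i(y)=\frac{\mu\,b_i(y)^2}{2(\xi'+h+\mu)^2}.\label{kkt}
\end{equation}
At $y=0$ we have $\mu=\|\nu_i\|$. By continuity there are a neighborhood $U$ of $0$ and a $c_1>0$ such that, for all $y\in U$, all $i$ and all $\lambda\in(0,1]$,
\begin{equation}
\pi_i(y)\geq c_1b_i(y)^2,\quad a_i(y)-a_i(P_{i,\lambda}y)\geq c_1\lambda,\quad|b_i(P_{i,\lambda}y)|\leq|b_i(y)|.\label{local}
\end{equation}
Put $y_{t,0}:=y$ and $y_{t,j}:=P_{t_j,\lambda}y_{t,j-1}$. Then
\begin{equation}
\xi(T_{\Omega,w,\lambda}\,y)-\xi(y)=\lambda\sum_tw(t)\sum_j\pi_{t_j}(y_{t,j-1}),\label{push}
\end{equation}
and all terms are nonnegative. Choose $\lambda_0\in(0,1)$ and $\delta_0$ so that all the points $y_{t,j}$ lie in $U$ when $\lambda\leq\lambda_0$ and $\|y\|\leq\delta_0$. Write $\sigma=\sigma(\Omega,w)$.

\textit{Step 3: $\lambda\geq\lambda_0$.} For $i\neq j$, (\ref{miss}) and (\ref{kkt}) show that $\pi_j(P_{i,\lambda}0)>0$. By compactness we can decrease $\delta_0$ so that $\pi_j(P_{i,\lambda}y)\geq c_2>0$ for all $i\neq j$, $\lambda\in[\lambda_0,1]$ and $\|y\|\leq\delta_0$. The terms of (\ref{push}) that come from the second entries of the strings then add up to at least $c_2\sigma\lambda\geq c_2\sigma\lambda^3$.

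\textit{Step 4: $\lambda\leq\lambda_0$.} Let
\[
s_{t,j}:=|b_{t_j}(y_{t,j-1})|,\qquad E:=\sum_tw(t)\sum_js_{t,j}^2 .
\]
By (\ref{local}) and (\ref{push}), it suffices to bound $E$ below by a constant multiple of $\sigma\lambda^2$. Pairwise independence gives a constant $A$ such that $\|p\|\leq A(|b_i(y)|+|b_j(y)|)$ for all $y=(p,\xi)$ and $i\neq j$. Let $p_{t,j}$ be the $R^2$-component of $y_{t,j}$, so that $p_{t,0}=p$. Consecutive entries of a string differ, so (\ref{local}) implies
\[
\|p_{t,j}\|\leq A(s_{t,j}+s_{t,j+1})\quad\text{for }1\leq j<\ell(t).
\]
It also implies $\|p_{t,j}-p_{t,j-1}\|\geq c_1\lambda$. Therefore
\begin{align}
c_1\lambda&\leq\|p\|+A(s_{t,1}+s_{t,2})&&\text{if }\ell(t)\geq2,\label{two}\\
c_1\lambda&\leq A(s_{t,1}+2s_{t,2}+s_{t,3})&&\text{if }\ell(t)\geq3.\label{three}
\end{align}
Let $W_i$ be the total weight of the strings that begin with $i$. Fix $\theta>0$ with $(1-m\theta)/\max_i\omega_i\geq2+\theta$. There are two cases.

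Suppose first that $W_i\geq\theta$ for two different indices. Since $E\geq\sum_iW_ib_i(y)^2$, we have $\|p\|^2\leq2A^2E/\theta$. Squaring (\ref{two}) and summing with the weights $w(t)$ gives
\[
c_1^2\sigma\lambda^2\leq3A^2(1+2/\theta)E .
\]

Otherwise $W_i\geq1-m\theta$ for some $i$. By (\ref{bal}), $\rho\omega_i\geq W_i$, so $\rho\geq2+\theta$. The strings of length at least three thus have total weight at least $\theta/q$. Squaring (\ref{three}) and summing gives
\[
c_1^2\lambda^2\theta/q\leq6A^2E .
\]
As $\sigma\leq1$, the required bound holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The conditions imply $\sum\lambda_k=\infty$, $\beta_k\ll\lambda_k$ and $\alpha_k\to0$. Thus $d(x^k,S)\to0$ by Theorem \ref{thm:feas}. By (\ref{fejer}) and (C), Lemma \ref{lem:opt} applies with $\hat x^k=x^k$, $Z=\Sigma$ and $e_k=4K\beta_k$.

(ii) We use three problems. In each of them all the sets are equal, and the iterates stay on the first coordinate axis. Let $\tau_k$ be the first coordinate of $x^k$.

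If $\sum\alpha_k<M<\infty$, take $C_i=[-M,M]^J$, $\phi(x)=-x_1$ and $x^0=0$. Then $\tau_k\leq\sum_j\alpha_j<M$, and the problem is not solved. This proves (A).

Next take $C_i=[-1,1]^J$ and $\phi(x)=|x_1|$. Choose $\tau_0\in(0,1)$ different from all the countably many finite signed sums of the $\alpha_k$. Then $0<|\tau_k|\leq1$ and $|\tau_{k+1}-\tau_k|=\alpha_k$ for all $k$. Since $\tau_k\to0$, we conclude that $\alpha_k\to0$.

Finally take $C_i=\{0\}$, $\phi(x)=-x_1$ and $x^0=0$. Then $\tau_k\geq0$ and
\[
\tau_{k+1}\geq\tau_k+\alpha_k-q\lambda_k(\tau_k+\alpha_k).
\]
Hence $\sum_{j=k}^n\alpha_j\leq\tau_{n+1}+q\sup_{j\geq k}(\tau_j+\alpha_j)\sum_{j=k}^n\lambda_j$. As $\tau_k\to0$ and $\alpha_k\to0$, this proves (B).

(iii) Let $L\geq2/\delta_0$, and use the sets $LC_i$, with $C_i$ from Lemma \ref{lem:drift}. If $J>3$, take their products with $\{0\}\subset R^{J-3}$, which does not affect the action of $T_k$ on the first three coordinates. By scaling, (\ref{drift}) holds for $\|y\|\leq2$ with $cL$ in place of $c$. For $\phi(x)=\|x\|$ we have $\Sigma=\{0\}$, so $x^k\to0$ by hypothesis. Once $\|x^k\|\leq1/2$,
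\[
\xi(x^{k+1})\geq\xi(x^k)-\alpha_k+cL\beta_k .
\]
Summing, we find that $cL\sum_{j=k}^n\beta_j\leq1+\sum_{j=k}^n\alpha_j$ for all large $k$ and all $n\geq k$. Since $L$ can be arbitrarily large, (C) follows.
\end{proof}

The constants in Lemma \ref{lem:drift} do not depend on the pair $(\Omega,w)$. Suppose that $J\geq3$, $\max_i\omega_i<1/2$, $\Delta>0$, and that $\lambda_k^3\ll\alpha_k$ fails. The proof of (iii) then gives a single problem on which $x^k$ fails to approach $\Sigma$ for every starting point and every sequence of balanced pairs with $\sigma_k\geq\Delta$. This includes pairs chosen at random or by inspecting the iterates.

\section{Polyhedral sets and pairs of sets}\label{sec:poly}

The example of Lemma \ref{lem:drift} has at least three sets, and they are curved. Both features are needed.

\begin{theorem}\label{thm:poly}
Suppose that all the sets $C_i$ are polyhedral, or that $m=2$. Then every schedule that satisfies {\rm(A)}, {\rm(B)} and $\lambda_k\to0$ solves problem (\ref{prob}).
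\end{theorem}

By Theorem \ref{thm:main}(ii), neither (A) nor (B) can be dropped. In the polyhedral case we compare the iterates with points of the relative interior $\operatorname{ri}S$, and we measure distances only in directions parallel to $S$.

\begin{lemma}\label{lem:poly}
Let the sets $C_i$ be polyhedral, let $0\in\operatorname{ri}S$, and let $\Pi$ be the orthogonal projector onto the span of $S$. For every compact $Z\subset\operatorname{ri}S$ there is a $\delta>0$ such that
\[
\|\Pi P_{i,\lambda}y-z\|\leq\|\Pi y-z\|
\]
for all $i$, all $\lambda\in(0,1]$, all $z\in Z$ and all $y$ with $d(y,S)\leq\delta$.
\end{lemma}

\begin{proof}
Write $C_i=\{x\mid\langle n_l,x\rangle\leq c_l\text{ for all }l\}$, with finitely many unit vectors $n_l$. Since $S-v_i=P_i(S)\subset C_i$, the affine function $z\mapsto c_l-\langle n_l,z-v_i\rangle$ is nonnegative on $S$. If it vanishes identically on $S$, then $\Pi n_l=0$. Otherwise it is positive on $\operatorname{ri}S$, and we call the inequality \textit{proper}. There is an $\eta_0>0$ such that the functions belonging to the proper inequalities of all the sets are at least $\eta_0$ on $Z$. Take $\delta:=\eta_0/3$.

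Let $d(y,S)\leq\delta$. Then $\|r_i(y)-v_i\|\leq\delta$ and $\|y-\Pi y\|\leq\delta$, so
\[
\|\Pi y-(P_iy+v_i)\|\leq2\delta .
\]
We can write $r_i(y)=\sum_l\mu_ln_l$, with $\mu_l\geq0$, using only inequalities that are active at $P_iy$. For a proper active inequality and $z\in Z$,
\[
\langle\Pi n_l,\Pi y-z\rangle=\langle n_l,\Pi y-z\rangle\geq c_l-\langle n_l,z-v_i\rangle-2\delta\geq\delta .
\]
Let $\mu$ be the sum of the coefficients of the proper active inequalities. Then
\[
\langle\Pi r_i(y),\Pi y-z\rangle\geq\mu\delta,\qquad\|\Pi r_i(y)\|\leq\mu .
\]
Moreover, $\Pi v_i=0$ by Lemma \ref{lem:res}, so $\|\Pi r_i(y)\|\leq\delta$. It follows that
\[
\|\Pi P_{i,\lambda}y-z\|^2-\|\Pi y-z\|^2\leq-2\lambda\mu\delta+\lambda^2\mu\delta\leq0 ,
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Since $\lambda_k\to0$, we have $\beta_k\ll\lambda_k$. Conditions (A) and (B) give $\sum\lambda_k=\infty$ and $\alpha_k\to0$. Thus $d(x^k,S)\to0$ by Theorem \ref{thm:feas}. It remains to verify (\ref{hyp}), which we do with $e_k=0$.

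Let the sets be polyhedral. After a translation, $0\in\operatorname{ri}S$. Put $\hat x^k:=\Pi x^k$, so that $\hat x^k-x^k\to0$. For $0<\theta<1$ the set $Z:=(1-\theta)\Sigma$ is a compact convex subset of $\operatorname{ri}S$, and it tends to $\Sigma$ as $\theta\to0$. All intermediate points of the strings in iteration $k$ lie within $O(\alpha_k+\lambda_k)$ of $x^k$. For large $k$, Lemma \ref{lem:poly} therefore applies to each of them. By convexity of the norm,
\[
\|\Pi x^{k+1}-z\|\leq\|\Pi y^k-z\|\leq\|\Pi x^k-\alpha_kg^k-z\|\quad\text{for all }z\in Z .
\]

Now let $m=2$. Since $\omega_1v_1+\omega_2v_2=0$, the segment $Y:=[-v_1,-v_2]$ contains $0$, and for $\zeta\in Y$ the vector $\zeta+v_i$ is a nonnegative multiple of $v_i$. Hence $P_i(z+\zeta)=z-v_i$ for all $z\in S$ and $\zeta\in Y$. Starting from $\zeta^0:=0$, we thus obtain points $\zeta^k\in Y$, independent of $z\in S$, with
\[
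T_k(z+\zeta^k)=z+\zeta^{k+1}.
\]
Theorem \ref{thm:feas}, applied with zero step-sizes, gives $d(z+\zeta^k,S)\to0$. By Lemma \ref{lem:res}, $\zeta^k$ is orthogonal to $S-z$, so $\zeta^k\to0$. As $T_k$ is nonexpansive, (\ref{hyp}) holds with $\hat x^k:=x^k-\zeta^k$ and $Z:=\Sigma$.

In both cases Lemma \ref{lem:opt} completes the proof.
\end{proof}

\section{The hidden objective at and below the threshold}\label{sec:hidden}

In this section one balanced pair $(\Omega,w)$ is used in all iterations, and the sets $C_i$ are semialgebraic. We use two standard facts \cite{vdd}. Functions defined from semialgebraic data by first-order formulas are semialgebraic, and a semialgebraic function on $(0,1)$ is monotone near $0$.

With $G_\lambda$ as in (\ref{G}), put $\Psi_\lambda:=\lambda^{-2}G_\lambda$ and
\begin{equation}
\Psi(x):=\sup_{\eta>0}\ \lim_{\lambda\downarrow0}\ \min_{\|y-x\|\leq\eta}\Psi_\lambda(y).\label{Psi}
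\end{equation}
The minimum is a semialgebraic function of $\lambda$, so the limit exists in $[0,\infty]$. Hence $\Psi$ is the epi-limit of the convex functions $\Psi_\lambda$. As such it is lower semicontinuous and convex \cite[Chapter 7]{rw}. By (\ref{Gb}), $0\leq\Psi\leq K/2$ on $S$ and $\Psi=+\infty$ outside $S$. The function $\Psi$ does not depend on $\phi$ or on the sequences $\alpha_k$ and $\lambda_k$.

\begin{theorem}\label{thm:hidden}
Let the sets $C_i$ be semialgebraic and let $(\Omega,w)$ be a fixed balanced pair.

(i) If $\lambda_n\to0$ and $z^n$ is a fixed point of $T_{\Omega,w,\lambda_n}$, then $\{z^n\}$ is bounded and all its cluster points minimize $\Psi$.

(ii) Let $\lambda_k$ be nonincreasing, with
\[
\lambda_k\to0,\qquad\sum_k\lambda_k^3=\infty,\qquad\alpha_k/\lambda_k^3\to\kappa\in[0,\infty).
\]
If $\kappa>0$, let the unnormalized version of Algorithm \ref{alg} be used. Then every generated sequence satisfies
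\[
d\big(x^k,\operatorname{argmin}(\kappa\phi+\Psi)\big)\to0 .
\]
\end{theorem}

To prove (ii), we compare the iterates with sets of near-minimizers that have finite total movement. The next lemma supplies their vertices.

\begin{lemma}\label{lem:curve}
(i) If $\lambda_n\to0$ and $y^n\to x$, then $\liminf\Psi_{\lambda_n}(y^n)\geq\Psi(x)$.

(ii) For $z\in S$ and $\eta>0$ there is a curve $z(\lambda)$ with $\|z(\lambda)-z\|\leq\eta$ and $\lim_{\lambda\downarrow0}\Psi_\lambda(z(\lambda))\leq\Psi(z)$, such that $\sum_k\|z(\lambda_{k+1})-z(\lambda_k)\|<\infty$ for every nonincreasing sequence $\lambda_k\to0$.
\end{lemma}

\begin{proof}
Part (i) is immediate from (\ref{Psi}). For (ii), let $z(\lambda)$ be the point of least norm among the minimizers of $\Psi_\lambda$ on the closed ball with center $z$ and radius $\eta$. The inequality for the limit follows from (\ref{Psi}). The curve is bounded and semialgebraic, so each of its coordinates is bounded and monotone near $0$. This gives the summability.
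\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
(i) Inequality (\ref{key}), with $x=z^n$, gives
\[
\Psi_{\lambda_n}(z^n)\leq\frac{(2+4\lambda_n)(1+q\lambda_n)^2}{2-\lambda_n}\,\inf\Psi_{\lambda_n}.
\]
The fraction tends to one, and $\limsup_n\inf\Psi_{\lambda_n}\leq\min\Psi$ by (\ref{Psi}). The sequence is therefore bounded by (\ref{Gb}) and the coercivity of $F$. The claim follows from Lemma \ref{lem:curve}(i).

(ii) Theorem \ref{thm:feas} applies, so $\{x^k\}$ is bounded and $d(x^k,S)\to0$. Also $x^{k+1}-x^k\to0$. Let $\Phi:=\kappa\phi+\Psi$. It has a minimum value $\Phi_*$ and a compact convex set of minimizers $\Sigma_\kappa\subset S$. Fix $\varepsilon>0$. By lower semicontinuity there is a $\gamma>0$ with
\begin{equation}
\Phi(x)\geq\Phi_*+4\gamma\quad\text{whenever }d(x,\Sigma_\kappa)\geq\varepsilon .\label{gap}
\end{equation}
Choose $\eta\in(0,\varepsilon]$ with $\kappa\eta\leq\gamma$, and a finite $\varepsilon$-net $z_1,\dots,z_N\in\Sigma_\kappa$ of $\Sigma_\kappa$. Let $z_l(\lambda)$ be the curves given by Lemma \ref{lem:curve}(ii), and put
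\[
Z_k:=\operatorname{conv}\{z_1(\lambda_k),\dots,z_N(\lambda_k)\}.
\]
The Hausdorff distance between $Z_k$ and $\Sigma_\kappa$ is at most $2\varepsilon$. The Hausdorff distances $d_k$ between $Z_k$ and $Z_{k+1}$ are summable. For large $k$,
\begin{equation}
\Psi_{\lambda_k}\leq K/2+\gamma\quad\text{and}\quad\kappa\phi+\Psi_{\lambda_k}\leq\Phi_*+2\gamma\quad\text{on }Z_k .\label{onZ}
\end{equation}
Indeed, by convexity it suffices to check this at the points $z_l(\lambda_k)$. There it follows from Lemma \ref{lem:curve}(ii) and, if $\kappa>0$, from the fact that $\phi$ is $1$-Lipschitz.

Let $V_k:=d(x^k,Z_k)^2$, and let $\bar z^k$ be the point of $Z_k$ nearest to $x^k$. We have
\[
\|y^k-\bar z^k\|^2\leq V_k-2\kappa\lambda_k^3\big(\phi(x^k)-\phi(\bar z^k)\big)+o(\lambda_k^3).
\]
For $\kappa>0$ this follows from the subgradient inequality, and for $\kappa=0$ from $\alpha_k=o(\lambda_k^3)$. Combining it with (\ref{key}) and (\ref{onZ}) gives
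\[
\|x^{k+1}-\bar z^k\|^2\leq V_k-2\lambda_k^3\Big(\kappa\phi(x^k)+\theta_k\Psi_{\lambda_k}(y^k)-\Phi_*-2\gamma-o(1)\Big),
\]
where $\theta_k:=(1-\lambda_k/2)(1+q\lambda_k)^{-2}\to1$.

If $V_k\geq9\varepsilon^2$, then $d(x^k,\Sigma_\kappa)\geq\varepsilon$. Along any convergent subsequence of such iterates, $y^k$ has the same limit as $x^k$. By Lemma \ref{lem:curve}(i) and (\ref{gap}), the lower limit of $\kappa\phi(x^k)+\theta_k\Psi_{\lambda_k}(y^k)$ along that subsequence is at least $\Phi_*+4\gamma$. Since the iterates are bounded, there is thus a constant $K'$ such that, for all large $k$ with $V_k\geq9\varepsilon^2$,
\[
V_{k+1}\leq\big(\|x^{k+1}-\bar z^k\|+d_k\big)^2\leq V_k-2\gamma\lambda_k^3+K'd_k .
\]
If $k$ is large and $V_k<9\varepsilon^2$, then $V_{k+1}\leq18\varepsilon^2$, because $x^{k+1}-x^k\to0$ and $d_k\to0$. Lemma \ref{lem:scalar} now gives $\limsup d(x^k,\Sigma_\kappa)\leq(\sqrt{18}+2)\varepsilon$, and $\varepsilon$ is arbitrary.
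\end{proof}

The hidden objective need not be constant on $S$. Take the sets of Lemma \ref{lem:drift} and any balanced pair with $\sigma>0$. Let $\phi(x)=\|x\|$, $\lambda_k=(k+1)^{-1/3}$ and $\alpha_k=\kappa\lambda_k^3$, with $0<\kappa<\min\{1,c\sigma\}$. If $\Psi$ were constant on $S$, then Theorem \ref{thm:hidden} would give $x^k\to0$. But (\ref{drift}) would then force $\xi(x^{k+1})-\xi(x^k)\geq(c\sigma-\kappa)/(k+1)$ for all large $k$, which is impossible.

Finally, $\Psi$ has an explicit form at regular points. Suppose that the projections $P_i$ are continuously differentiable near $z\in S$, and that near $z$ the function $F-F_*$ is at least a positive multiple of $d(\cdot,S)^2$. With $H_i:=I-P_i'(z)$,
\begin{equation}
\Psi(z)=\min_{v\in R^J}\ \frac12\sum_{t\in\Omega}w(t)\sum_{j=1}^{\ell(t)}\big\langle v+u_{t,j},\,H_{t_j}(v+u_{t,j})\big\rangle .\label{formula}
\end{equation}
Taylor expansion of $\Psi_\lambda(z+\lambda v)$ proves the inequality $\leq$. For the converse, use (\ref{Psi}) to choose $\lambda_n\to0$ and $y^n\to z$ with $\Psi_{\lambda_n}(y^n)\to\Psi(z)$. By (\ref{Gb}) and the growth assumption, $y^n=z^n+\lambda_nv^n$, where $z^n\in S$, $z^n\to z$ and $\{v^n\}$ is bounded. Expanding each $D_i$ about $z^n$, along a subsequence on which $v^n$ converges, gives the inequality $\geq$. At such points, then, $\Psi$ measures the spread of the offsets along the strings, weighted by the Hessians of the squared distances to the sets.

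\end{document}
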